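# Sharp Training–Test Frontiers for Rule-Adaptive Trials with and without Covariate-Dependent Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequentially rule-adaptive trial tosses a coin to decide whether each patient follows the currently estimated treatment rule. Existing guarantees for these trials do not distinguish a coin whose bias depends on the patient's covariates from one whose bias does not. We ask whether the distinction matters. We assume a linear optimal rule, a bounded covariate density and a margin condition, but no model for the rewards. For both kinds of design we determine, up to logarithmic factors, the smallest test regret attainable under any budget on the training regret. The two frontiers are polynomially separated in every dimension $d\ge2$. Covariate-dependent randomization attains the test rate of a randomized controlled trial with polynomially vanishing training regret. No design that draws a linear rule before seeing the patient can do so, whatever its learning algorithm. Over a polynomially wide range of budgets, such designs gain nothing in rate from additional exploration. The proofs use a cap covering lemma for arbitrary bounded densities. The lower bounds hold for covariates uniform on a ball, whereas on a polytope the tradeoff disappears up to logarithmic factors.

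**Keywords:** Cap covering, contextual bandit, individualized treatment rule, margin condition, minimax regret

## 1. Introduction

A trial that learns an individualized treatment rule (ITR) serves two populations. Its participants should be treated well, and its final rule should work well for future patients. The losses in these two populations are called the training regret and the test regret.

Gao, Liu and Zeng (2022) proposed sequentially rule-adaptive trials (SRATs) to balance the two. A rule is repeatedly re-estimated by outcome weighted learning (Zhao et al., 2012), and patient $i$ follows it with probability $p_i$. In their SRAT-E, $p_i$ ignores the patient's covariates. In their SRAT-B, it depends on them. Their upper bounds, which balance at about $n^{-1/6}$ without a margin condition, involve $p_i$ only through deterministic envelopes. The two variants also have similar regrets in their simulations. This suggests a question: for the linear rules used in that paper, can anything be gained by letting the coin see the patient?

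Conflicts between training and test regret go back to Bubeck et al. (2009). Bibaut et al. (2021) and Zhan et al. (2024) bound the test regret for adaptively collected data with given exploration floors. Krishnamurthy et al. (2023) obtain a near-optimal tradeoff for contextual bandits whose range is governed by the number of arms, and is a constant factor for two treatments. Li et al. (2022) show on a finite example that minimax training regret is incompatible with instance-optimal policy identification. They also observe that their optimal sampling distribution is not a mixture of policies. The preprint arXiv:2612.44162 proves that mixtures of policies are inadequate for a different goal, first-order cumulative regret.

For the training regret alone, Foster et al. (2020) relate fast rates to disagreement coefficients under a reward model and a uniform gap. Girard et al. (2025) obtain fast rates without a reward model, under an error bound that they derive from margin and overlap conditions.

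We determine the whole minimax frontier for linear rules, both for unrestricted designs and for designs whose randomization is blind to the current covariates. To our knowledge neither frontier was known, nor was their common endpoint, the minimax training regret. The exponents depend on the dimension even though the class of rules is parametric.

Our design combines policy elimination (Dudík et al., 2011), implicit exploration weights (Neu, 2015) and multiplicative weights (Arora et al., 2012). Concentrating on patients for whom plausible rules disagree is familiar from active learning (Minsker et al., 2016). The main additional ingredient is a version of the economic cap covering theorem of Bárány and Larman (1988). Pafis (2026) extends that theorem to log-concave measures, and Bárány et al. (2020) show that parts of the theory fail for general measures. Our measure is the covariate law weighted by an arbitrary treatment effect, so it has no concavity. We prove that the worst-case size of the covering nevertheless keeps its classical order.

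Section 2 gives the model and the design. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Methodology

Patients have i.i.d. covariates $X_i\in[-1,1]^d$, $d\ge2$, and potential rewards $R_i(1),R_i(-1)\in[0,1]$. A design chooses $A_i\in\{1,-1\}$ from $X_i$, the history and independent randomness, and observes $R_i=R_i(A_i)$. After $n$ patients, including any pilot sample, it outputs a rule $\hat D_n$.

### 2.1 Model and Classes of Designs

Let $\tau(x)=\mathbb E[R(1)-R(-1)\mid X=x]$. A rule is *linear* if it has the form $D_w(x)=\operatorname{sign}\langle w,(x,1)\rangle$ with $0\ne w\in\mathbb R^{d+1}$. Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Fix $\alpha>0$ and $L\ge\max\{4,1/\operatorname{vol}(B)\}$.

**Assumption 1 (Density)** *The law $P$ of $X$ has a density bounded by $L$.*

**Assumption 2 (Linear optimal rule)** *Some linear rule $D^*$ satisfies $D^*(X)\tau(X)\ge0$ almost surely.*

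**Assumption 3 (Margin)** *$P(|\tau|\le h)\le(Lh)^\alpha$ for all $h>0$.*

Worst cases are taken over all distributions satisfying these assumptions. The notation $\lesssim$, $\asymp$ and the constants $c,C$ hide dependence on $d,\alpha,L$ only.

Write $\mathcal V(D)=\mathbb E R(D(X))$ and
$$\ell(D)=\mathcal V(D^*)-\mathcal V(D)=\mathbb E\big[|\tau(X)|\,\mathbb 1\{D(X)\ne D^*(X)\}\big].$$
The two regrets are
$$\mathrm{Reg}_{\rm train}=\mathcal V(D^*)-\frac1n\sum_{i=1}^n\mathbb ER_i,\qquad \mathrm{Reg}_{\rm test}=\mathbb E\,\ell(\hat D_n).$$
The training benchmark is the optimal value, as in Corollary 10 of Gao et al. (2022). Their other benchmark, the value of the current estimate, changes with the design and so is less suited to comparing designs.

We call a design **blind** if it chooses a linear rule $D_i$ from the history and independent randomness before seeing $X_i$, and then sets $A_i=D_i(X_i)$. In the bandit literature such algorithms are called proper.

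The negative of a linear rule is linear. Hence every SRAT with linear rules and with $p_i$ depending only on the history is blind, whatever its learner and exploration schedule. This includes SRAT-E with a linear kernel and the randomized controlled trial (RCT). Posterior sampling over linear rules is also blind. By contrast, if $p_i\in[0,1]$ may depend freely on $X_i$, every design can be written as an SRAT.

### 2.2 A Rule-Adaptive Trial with a Training Budget

The inputs are $n$ and a budget $b\in[1/n,1]$. Neither $\alpha$ nor $P$ is needed. Put
$$\Pi=\{D_w:0\neq w\in\mathbb Z^{d+1},\ \|w\|_\infty\le n^3\},\qquad \Lambda=\log(5n^2|\Pi|)\asymp\log n.$$
For a family $\mathcal G$ of rules, let $\mathrm{DIS}(\mathcal G)$ be the set of $x$ at which its members do not all agree.

The trial passes through levels $k=0,1,\dots$ with accuracies $r=2^{-k}$. At level $k$ it holds a set $\Pi_k\subset\Pi$, a current rule $\hat D\in\Pi_k$, and a probability distribution $W_i$ on $\Pi_k$. Let
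$$q_i(x)=W_i\{D:D(x)\ne\hat D(x)\}.$$
Patient $i$ deviates from $\hat D$ with probability $e_i(X_i)\le1/2$, chosen in one of two ways.

*Targeted version.* Use
$$e_i(x)=\min\{1/2,\ (1\vee b/r)\,q_i(x)\}.\tag{1}$$

*Blind version.* Let $k'\le k$ be the smallest nonnegative index with $2^{-k'}\le b\vee r$. Let $\mathcal C_k$ be a smallest nonempty subset of $\Pi_{k'}$ such that
$$\operatorname{vol}\{x\in\mathrm{DIS}(\Pi_k):D(x)=\hat D(x)\text{ for all }D\in\mathcal C_k\}\le1/n.\tag{2}$$
It exists because $\Pi_k$ itself qualifies. Follow $\hat D$ with probability $1/2$, a draw from $W_i$ with probability $1/4$, and a uniform draw from $\mathcal C_k$ with probability $1/4$. If $\bar q(x)$ is the fraction of $\mathcal C_k$ that disagrees with $\hat D$ at $x$, then
$$e_i(x)=\{q_i(x)+\bar q(x)\}/4.\tag{3}$$

**Algorithm 1: Budgeted rule-adaptive trial**

Set $\Pi_0=\Pi$. For $k=0,1,\dots$, with $r=2^{-k}$:

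1. Choose any $\hat D\in\Pi_k$ and set $m=\lceil4000\Lambda/r\rceil$.
2. Run a block of $m$ patients, with $\eta=2000\Lambda/(mr)$ and $W_i$ initially uniform on $\Pi_k$. Assign each patient by the chosen version, and compute
$$z_i=\frac1{e_i(X_i)+\eta},\qquad Y_i=\begin{cases}z_iR_i,&A_i\ne\hat D(X_i),\\-R_i/\{1-e_i(X_i)\},&A_i=\hat D(X_i).\end{cases}$$
With $J_i(D)=\mathbb 1\{D(X_i)\ne\hat D(X_i)\}$, update $W_{i+1}(D)\propto W_i(D)\{1+\eta z_iJ_i(D)\}$.
3. Form the block sums $S(D)=\sum_iJ_i(D)Y_i$ and $U=\sum_iq_i(X_i)z_i$. If $\eta^2U>\Lambda$, double $m$ and return to step 2. Otherwise *accept* the block and set
$$\Pi_{k+1}=\Big\{D\in\Pi_k:S(D)\ge\max_{D'\in\Pi_k}S(D')-mr/4\Big\}.$$

Stop after $n$ patients and output the current rule $\hat D$.

The score $S$ is an outcome weighted objective with the 0–1 loss and regularized weights. The statistic $U$ checks whether the block explored enough to compare all surviving rules.

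## 3. Theoretical Results

Define
$$\beta=\frac{\alpha}{1+\alpha},\qquad\gamma=\frac2{d+1},\qquad\frac1\kappa=\frac1\alpha+\frac1\gamma,$$
so that $\gamma\beta<\kappa<\min\{\beta,\gamma\}$. The two frontiers are
$$\Phi_{\rm all}(n,b)=\max\Big\{n^{-\frac1{2-\beta}},\ (nb)^{-\frac1{1-\kappa}}\Big\},$$
$$\Phi_{\rm blind}(n,b)=\min\Big\{n^{-\frac1{2-\kappa}},\ \big(nb^{\beta(1-\gamma)}\big)^{-\frac1{2-\beta}}\Big\}.$$
Here $n^{-1/(2-\beta)}=n^{-(1+\alpha)/(2+\alpha)}$ is the minimax test rate for RCT data (Kitagawa and Tetenov, 2018). Write $\tilde n=n/\log n$.

### 3.1 Guarantees for the Training and Test Sets

**Theorem 1** *Under Assumptions 1–3, for $n\ge C$ and $b\in[1/n,1]$, both versions of Algorithm 1 satisfy*
$$\mathrm{Reg}_{\rm train}\lesssim b+\tilde n^{-1/(2-\kappa)}.$$
*The targeted version has $\mathrm{Reg}_{\rm test}\lesssim\Phi_{\rm all}(\tilde n,b)$. The blind version has $\mathrm{Reg}_{\rm test}\lesssim\Phi_{\rm blind}(\tilde n,b)$.*

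**Remark 2** A positivity requirement costs nothing in rate. Reverse each assignment independently with probability $b/2$, and use the resulting deviation probability as $e_i$. This only increases $e_i$, keeps it at most $1/2$, preserves blindness, and adds at most $b/2$ to the training regret. The proof is otherwise unchanged.

The exponent $\gamma$ comes from the following lemma. It says that the errors of all nearly optimal linear rules are covered by the errors of a few of them.

**Lemma 3** *Let $\nu$ be a measure on $[-1,1]^d$ with density at most $L$, let $D^*$ be a linear rule, and let $\rho\in(0,1]$. There are $N\lesssim\rho^{\gamma-1}$ linear rules $D_1,\dots,D_N$ with $\nu(D_j\ne D^*)\lesssim\rho$ such that every linear $D$ with $\nu(D\ne D^*)\le\rho$ satisfies*
$$\{D\ne D^*\}\subset\bigcup_{j=1}^N\{D_j\ne D^*\}$$
*up to a Lebesgue null set.*

### 3.2 Lower Bounds

**Theorem 4** *Suppose a design has worst-case training regret at most $b\in(0,1]$. Then $b\gtrsim n^{-1/(2-\kappa)}$, and its worst-case test regret is at least $c\,\Phi_{\rm all}(n,b)$. If the design is blind, its worst-case test regret is at least $c\,\Phi_{\rm blind}(n,b)$. These bounds hold even if $P$ is known to be uniform on $B$ and the final rule may be nonlinear.*

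**Remark 5** Up to logarithms, the minimax cumulative regret $n\,\mathrm{Reg}_{\rm train}$ is therefore
$$n^{\frac{1-\kappa}{2-\kappa}}=n^{\frac{\alpha(d-1)+2}{2\alpha d+4}}.$$
This is polynomially larger than the parametric rate $n^{(1-\beta)/(2-\beta)}$ of Girard et al. (2025). That rate cannot be obtained for linear rules from Assumptions 1–3 alone.

### 3.3 The Two Tradeoffs

Let $T_{\rm all}(n,b)$ be the infimum of the worst-case test regret over designs with worst-case training regret at most $b$. Define $T_{\rm blind}(n,b)$ in the same way over blind designs. Theorem 4, together with Theorem 1 applied to a small constant multiple of $b$, gives the main result.

**Corollary 6** *For $n\ge C$ and $C\tilde n^{-1/(2-\kappa)}\le b\le1$,*
$$\Phi_{\rm all}(n,b)\lesssim T_{\rm all}(n,b)\lesssim\Phi_{\rm all}(\tilde n,b),$$
$$\Phi_{\rm blind}(n,b)\lesssim T_{\rm blind}(n,b)\lesssim\Phi_{\rm blind}(\tilde n,b).$$

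Ignore logarithms and put $t_*=n^{-1/(2-\kappa)}$. Both frontiers start where both regrets equal $t_*$. The unrestricted frontier falls at once, and reaches the RCT rate at the vanishing budget $b=n^{-(1-\beta+\kappa)/(2-\beta)}$.

The blind frontier stays at $t_*$ throughout $t_*\le b\le t_*^{\kappa/\gamma}$, and reaches the RCT rate only at $b\asymp1$. In particular, *a blind design whose worst-case training regret decays at any polynomial rate loses a power of $n$ in worst-case test regret relative to an RCT.*

**Example 1** For $d=3$ and $\alpha=1$, the optimal test regrets are as follows, up to logarithms.

| Training budget | All designs | Blind designs |
|---|---|---|
| $n^{-3/5}$ (smallest feasible) | $n^{-3/5}$ | $n^{-3/5}$ |
| $n^{-5/9}$ | $n^{-2/3}$ | $n^{-3/5}$ |
| $n^{-2/5}$ | $n^{-2/3}$ | $n^{-3/5}$ |
| $n^{-1/5}$ | $n^{-2/3}$ | $n^{-19/30}$ |
| $1$ | $n^{-2/3}$ | $n^{-2/3}$ |

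The hard instances explain the flat part. One treatment is better for everyone, except possibly in one of many small caps at the edge of the covariate distribution. A targeted design can randomize in all the caps simultaneously. A single linear rule can reach only a bounded number of them without cutting into the interior, where the other treatment is clearly worse. Until the budget pays for such cuts, a blind design can examine only a few caps at a time.

This mechanism depends on the shape of the covariate distribution.

**Proposition 7** *In addition to Assumptions 1–3, suppose $P$ is supported on a convex polytope with at most $L$ vertices and has density at least $1/L$ there. For $n\ge C$, either version of Algorithm 1 with $b=1/n$ satisfies*
$$\mathrm{Reg}_{\rm train}+\mathrm{Reg}_{\rm test}\lesssim(n/\log^dn)^{-1/(2-\beta)}.$$

Thus, for uniform covariates on a cube, both regrets attain the RCT test rate up to logarithms. For uniform covariates on a ball, no design achieves this.

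## 4. Discussion

Allowing the randomization probability to depend on the covariates changes the attainable rates in a rule-adaptive trial. For linear rules, no choice of learner or exploration schedule compensates for its absence. The restriction to linear rules during the trial is essential, since unrestricted rules can encode any covariate-dependent coin.

We do not claim that SRAT-B attains the unrestricted frontier. Algorithm 1 enumerates a fine grid of rules, and its blind version solves a covering problem, so it establishes what is statistically possible and is not a practical protocol. The dimension is fixed and the constants are not optimized. Removing the logarithms, finding an efficient surrogate-loss version, and describing the frontier for each individual covariate law remain open.

## Appendix A. Preliminaries

We use the Brunn–Minkowski inequality and the following classical facts in $\mathbb R^j$ (Schneider, 2014; Dudley, 1974).

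- **Helly.** If a family of compact convex sets has empty intersection, then so does some subfamily of at most $j+1$ sets.
- **John.** A convex body contains an ellipsoid whose dilation by $j$ about its center contains the body. In particular, the body lies in a parallelepiped of at most $C_j$ times its volume.
- **Dudley.** For $\delta\in(0,1]$, a nonempty compact convex subset of $[-1,1]^j$ lies in a polytope with at most $C_j\delta^{-(j-1)/2}$ facets that is contained in its $\delta$-neighborhood. By Steiner's formula, the added volume is at most $C_j\delta$.

The next lemma uses Lemma 3, whose proof is independent of it.

**Lemma 8** *Under Assumptions 1–3:*

*(i) every measurable $g$ with values in $[0,1]$ satisfies $\mathbb Eg(X)\lesssim(\mathbb E[|\tau(X)|g(X)])^\beta$;*

*(ii) every finite family $\mathcal G$ of linear rules with $\ell\le r\le1$ satisfies $P(\mathrm{DIS}(\mathcal G))\lesssim r^\kappa$.*

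**Proof** For (i), optimize $\mathbb Eg\le(Lh)^\alpha+\mathbb E[|\tau|g]/h$ over $h$.

For (ii), take $h=r^{\kappa/\alpha}$ and let $\nu$ be $P$ restricted to $\{|\tau|>h\}$. Each $D\in\mathcal G$ has $\nu(D\ne D^*)\le r/h=r^{\kappa/\gamma}$. Lemma 3 gives $\nu(\mathrm{DIS}(\mathcal G))\lesssim(r/h)^\gamma=r^\kappa$. Finally, $P(|\tau|\le h)\lesssim r^\kappa$. ∎

## Appendix B. Proof of Lemma 3

The argument packs Macbeath regions, as in Ewald et al. (1970) and Bárány and Larman (1988). We apply it to a convex cone built from the measure. Step 1 transfers volume bounds in that cone back to the measure.

Let $Q=[-1,1]^{d+1}$, and let $\sigma$ be surface measure on $\partial Q$. Push $\nu$ forward by $x\mapsto D^*(x)(x,1)$ to a measure $\mu\le L\sigma$. For $w\ne0$, put $H_w=\{y:\langle w,y\rangle<0\}$. Up to a null set, $\{D_w\ne D^*\}$ is the preimage of $H_w$.

Call $H_w$ *light* if $\mu(H_w)\le\rho$. The complement $K$ of the union of all light halfspaces is a closed convex cone. It suffices to cover $\partial Q\setminus K$, except possibly for one point, by $O(\rho^{\gamma-1})$ halfspaces $H_w$ of $\mu$-measure $O(\rho)$.

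**Step 1: Every $H=H_w$ satisfies**
$$\mu(H)\lesssim\rho+\operatorname{vol}(K\cap Q\cap H).\tag{4}$$

Fix a facet $F$ of $Q$ and put $G=K\cap F\cap H$. By John's theorem, $G$ lies in a relatively open parallelepiped $G'$ in the affine hull of $F$, with $d$-dimensional volume at most $C\sigma(G)+\rho$. The term $\rho$ accommodates degenerate $G$.

The set $(F\cap H)\setminus G'$ is a union of $2d$ convex sets disjoint from $K$, one for each facet of $G'$. Let $E$ be a compact convex subset of one of them. The compact convex sets $E\setminus H'$, with $H'$ light, have empty intersection. By Helly's theorem, $d+1$ light halfspaces cover $E$, so $\mu(E)\le(d+1)\rho$. Exhausting each of the $2d$ sets by such subsets gives
$$\mu(F\cap H)\lesssim\rho+\sigma(G).$$
The pyramid over $G$ with apex $0$ has volume $\sigma(G)/(d+1)$ and, apart from its apex, lies in $K\cap Q\cap H$. Summing over facets proves (4).

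**Step 2: A concave function on $K$.** Define
$$M(y)=\{a\in Q:y+a\in K,\ y-a\in K\},\qquad u(y)=\operatorname{vol}(M(y))^{1/(d+1)}.$$
The function $u$ vanishes off the interior of $K$. It is continuous on $\mathbb R^{d+1}$ by continuity of translation in $L^1_{\rm loc}$, and concave on $K$ by Brunn–Minkowski.

Write $y\preceq y'$ if $y'-y\in K$. Then $y\preceq y'$ implies $M(y)\subset M(y')$, so $u$ is monotone. Concavity and $u(0)\ge0$ give $u(\lambda y)\le\lambda u(y)$ for $y\in K$ and $\lambda\ge1$. Moreover, every nonempty convex $G\subset K\cap Q$ satisfies
$$\operatorname{vol}(G)\lesssim\sup_{y\in G}u(y)^{d+1}.\tag{5}$$
Indeed, if $G$ has positive volume and $y+E$ is the John ellipsoid of its closure, centered at $y$, then $y\in G$ and $E\subset M(y)$.

Put $s=\rho^{1/(d+1)}$. If $u\le4s$ on $Q$, then (4) and (5) show that every $H_w$ has measure $O(\rho)$, and the $2(d+1)$ coordinate halfspaces finish the proof. Otherwise, by continuity and monotonicity, we can fix $o\in\partial Q$ with $u(o)>4s$.

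**Step 3: Packing.** Let $Z=\{y\in K\cap\partial Q:u(y)<2s\}$. We claim that $\sigma(Z)\lesssim s^2$.

Any convex subset of $Z$ within one facet has $\sigma$-measure $O(s^{d+1})$. To see this, apply (5) to the pyramid over it, on which $u<2s$ by monotonicity.

On a facet $F$, the set $F\cap\{u\ge2s\}$ is compact and convex. If it is empty, then $Z\cap F=K\cap F$ is convex and the preceding bound applies. Otherwise, apply Dudley's theorem to it with $\delta=s^2$. This covers $Z\cap F$ by a set of measure $O(s^2)$ and by $O(s^{1-d})$ convex subsets of $Z\cap F$, one beyond each facet of the polytope. The claim follows.

Choose a maximal family $y_1,\dots,y_N\in\partial Q$ with $u(y_j)=s$ such that the sets $y_j+M(y_j)/5$ are pairwise disjoint. Each has volume $5^{-d-1}\rho$. A point $y$ of the $j$th set satisfies
$$y\in K,\qquad y\preceq\tfrac65y_j,\qquad\tfrac45\le\|y\|_\infty\le\tfrac65.$$
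Therefore $y/\|y\|_\infty\preceq\frac32y_j$, and so $y/\|y\|_\infty\in Z$. All the sets thus lie in $\{\lambda y:y\in Z,\ 0\le\lambda\le6/5\}$, which has volume $O(s^2)$. Hence
$$N\lesssim s^2/\rho=\rho^{\gamma-1}.$$

**Step 4: The covering halfspaces.** Since $y_j$ is interior to $K$, there is a supergradient $g_j$ with
$$u(y)\le s+\langle g_j,y-y_j\rangle\qquad(y\in K).$$
Nonnegativity of $u$ on $y_j+K$ implies $\langle g_j,\cdot\rangle\ge0$ on $K$. Taking $y=0$ gives $\langle g_j,y_j\rangle\le s$. Choose a signed coordinate vector $f_j$ with $\langle f_j,y_j\rangle=1$, and set
$$H_j=\{y:\langle g_j,y\rangle<3s\langle f_j,y\rangle\}.$$
This set contains $y_j$, so it is a halfspace of the required form. On $K\cap Q\cap H_j$ we have $u<4s$. Thus $o\notin H_j$, and (4) and (5) give $\mu(H_j)\lesssim\rho$.

Let $y\in\partial Q$ have $u(y)=s$. By maximality, $y+a/5=y_j+a'/5$ for some $j$, $a\in M(y)$ and $a'\in M(y_j)$. Then $\|y-y_j\|_\infty\le2/5$ and
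$$6y_j-4y=(y+a)+(y_j-a')\in K.$$
Consequently $\langle g_j,y\rangle\le\frac32s<\frac95s\le3s\langle f_j,y\rangle$, so $y\in H_j$.

Finally, take $y'\in\partial Q\setminus K$ with $y'\ne-o$. Project the segment from $y'$ to $o$ radially onto $\partial Q$. Along this path $u$ goes from $0$ to more than $4s$. Some positive combination $y$ of $y'$ and $o$ therefore lies in $\partial Q$ and has $u(y)=s$, so it belongs to some $H_j$. The complement of $H_j$ is a convex cone containing $o$, which forces $y'\in H_j$. ∎

## Appendix C. Proof of Theorem 1

We begin with two observations. First, every linear rule agrees with a member of $\Pi$ outside a set of volume $O(n^{-3})$. To see this, normalize $\|w\|_\infty=1$ and round $n^3w$. The sign can change only where $|\langle w,(x,1)\rangle|\le(d+1)n^{-3}$. If some slope has magnitude at least $1/(2d)$, this is a slab of volume $O(n^{-3})$. Otherwise the intercept is $\pm1$, and the set is empty for large $n$.

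Second, the minimum block length ensures that $\eta\le1/2$, and that every level reached has $r\ge1/n$.

We will maintain, for all levels $j$ reached, the invariant
$$\{D\in\Pi:\ell(D)\le2^{-j}/4\}\subset\Pi_j\subset\{D:\ell(D)\le2^{-j}\}.\tag{6}$$
It holds for $j=0$. In Steps 1–3, condition on the past at the start of a block at level $k$, and suppose (6) holds for $j\le k$. If the trial ends during the block, complete it with fictitious patients for the analysis.

**Step 1: An accepted block preserves (6).** Put $\Delta=-\hat D\tau$, so that $\mathbb E[J_i(D)\Delta(X_i)]=\ell(\hat D)-\ell(D)$. Conditionally on the history and $X_i$,
$$|\mathbb EY_i-\Delta(X_i)|\le\eta z_i,\qquad\mathbb EY_i^2\le z_i+2\le3z_i,\qquad|\eta Y_i|\le1.$$
Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, each of the two processes
$$\exp\Big\{\pm\eta\sum_iJ_i(D)\{Y_i-\Delta(X_i)\}-4\eta^2\sum_iJ_i(D)z_i\Big\}$$
is a supermartingale. Hence, except with probability $2\exp(-\Lambda)$,
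$$\Big|S(D)-\sum_iJ_i(D)\Delta(X_i)\Big|\le\frac\Lambda\eta+4\eta\sum_iJ_i(D)z_i.\tag{7}$$

The variables $J_i(D)\Delta(X_i)$ are i.i.d., bounded by one, and have second moment at most $\ell(D)+\ell(\hat D)\le2r$. The same exponential inequality with parameter $1/100$ gives, except with probability $2\exp(-\Lambda)$,
$$\Big|\sum_iJ_i(D)\Delta(X_i)-m\{\ell(\hat D)-\ell(D)\}\Big|\le100\Lambda+\frac{mr}{50}.\tag{8}$$

The unnormalized weight of one rule is at most the total weight, so
$$\prod_i\{1+\eta z_iJ_i(D)\}\le|\Pi|\prod_i\{1+\eta z_iq_i(X_i)\}.$$
Using $x/2\le\log(1+x)\le x$ on $[0,1]$, we obtain $\eta\sum_iJ_i(D)z_i\le2\Lambda+2\eta U$. On acceptance, the right side of (7) is therefore at most $9\Lambda/\eta+8\Lambda\le13\Lambda/\eta$.

Now $\Lambda/\eta=mr/2000$ and $\Lambda\le mr/4000$. If (7) and (8) hold for all $D\in\Pi_k$, then
$$\big|S(D)/m-\{\ell(\hat D)-\ell(D)\}\big|\le\Big(\frac{13}{2000}+\frac1{40}+\frac1{50}\Big)r\le\frac r{16}.$$
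The best member of $\Pi$ has regret $O(n^{-3})\le r/8$ and belongs to $\Pi_k$. Every survivor therefore has regret at most $r/8+r/4+r/8=r/2$. Conversely, a member of $\Pi$ with regret at most $r/8$ lies in $\Pi_k$ and scores within $mr/4$ of the maximum. This proves (6) for $k+1$.

**Step 2: The mean increment of $U$.** Define
$$v_{\rm all}(r)=r^\beta+r^\kappa\min\{1,r/b\},\qquad v_{\rm blind}(r)=\min\{r^\kappa,(b^{\gamma-1}r)^\beta\}.$$
Let $v$ be the function for the version in use. Note that $r\le v(r)\le2r^\kappa$. With the convention $0/0=0$, we show that, given the history,
$$\mathbb E\big[q_i(X_i)/e_i(X_i)\big]\lesssim v(r).\tag{9}$$
In both versions $q_i/e_i\le4\cdot\mathbb 1_{\mathrm{DIS}(\Pi_k)}$, and (6) gives $\mathbb E[|\tau|q_i]\le2r$.

For the targeted version, (1) implies
$$q_i/e_i\le2q_i+\min\{1,r/b\}\,\mathbb 1_{\mathrm{DIS}(\Pi_k)}.$$
Now (9) follows from the two parts of Lemma 8.

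For the blind version, Lemma 8(ii) gives the bound $O(r^\kappa)$. Let $c_1$ be a small constant. If $r>c_1b$, then $(b^{\gamma-1}r)^\beta\gtrsim r^{\gamma\beta}\ge r^\kappa$, and nothing more is needed.

Suppose $r\le c_1b$. Apply Lemma 3 with $d\nu=|\tau|\,dP$ and $\rho=c_1b$, and add $D^*$ to the resulting family. For small enough $c_1$, this gives $O(b^{\gamma-1})$ rules of regret at most $b/16$. At almost every point of $\mathrm{DIS}(\Pi_k)$, they prescribe both treatments.

Round these rules to $\Pi$. For large $n$, their regrets are then at most $b/8\le2^{-k'}/4$, so they belong to $\Pi_{k'}$ by (6). Rounding affects a total volume of $O(b^{\gamma-1}n^{-3})\le1/n$, so they satisfy (2). Thus $N:=|\mathcal C_k|\lesssim b^{\gamma-1}$.

Outside the exceptional set in (2), formula (3) gives $q_i/e_i\le4\min\{1,Nq_i\}$. By Lemma 8(i),
$$\mathbb E[q_i/e_i]\lesssim(Nr)^\beta+1/n\lesssim(b^{\gamma-1}r)^\beta.$$
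This proves (9).

**Step 3: Long blocks are accepted.** The increments of $U$ lie in $[0,4]$ and have conditional means $O(v(r))$. Using $\exp(x)\le1+2x$ on $[0,1]$, we get
$$U\le Cm\,v(r)+4\Lambda\tag{10}$$
except with probability $\exp(-\Lambda)$. Acceptance means $U\le m^2r^2/(2000^2\Lambda)$. Because $v(r)\ge r$, inequality (10) guarantees acceptance once $m\ge C\Lambda v(r)/r^2$.

**Step 4: The two regrets.** At most $n$ blocks begin. For a block starting under (6), the probability that (7), (8) or (10) fails is at most $(4|\Pi|+1)\exp(-\Lambda)\le n^{-2}$. Thus, with probability at least $1-1/n$, the invariant holds throughout and the level of accuracy $r$ uses $O(\Lambda v(r)/r^2)$ patients. The complementary event adds at most $1/n$ to either regret, which the stated bounds absorb.

Halving $r$ multiplies $v(r)/r^2$ by at least $2^{1-\kappa}$. If the trial ends at accuracy $r$, summing the geometric series gives $\tilde n\lesssim v(r)/r^2$. For the targeted and blind versions, respectively, this implies
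$$\tilde n\lesssim r^{\beta-2}+r^{\kappa-1}/b,\qquad\tilde n\lesssim\min\{r^{\kappa-2},\,b^{-\beta(1-\gamma)}r^{\beta-2}\}.$$
Solving for $r$ and using $\ell(\hat D_n)\le r$ proves both test bounds.

At accuracy $r$, a patient's expected regret given the history is at most $3(b\vee r)$. In the targeted version it is at most $\ell(\hat D)+\mathbb E[|\tau|e_i]\le r+2(b\vee r)$. In the blind version every rule used belongs to $\Pi_{k'}$. With $r_*=\tilde n^{-1/(2-\kappa)}$, the sum of these conditional regrets is at most a constant times
$$nb+nr_*+\Lambda\sum_{k:\,2^{-k}>r_*}2^{k(1-\kappa)}\lesssim n(b+r_*).$$
Dividing by $n$ proves the training bound. ∎

## Appendix D. Proof of Theorem 4

Disjoint caps of a sphere are a standard obstruction in active learning (Dasgupta, 2005). We vary their spacing and their size separately.

**The instances.** Let $P$ be uniform on $B$. For a unit vector $\theta$ and $\phi\in[0,\pi]$, the cap $\{x\in B:\langle\theta,x\rangle>\cos\phi\}$ has probability of order $\phi^{d+1}$.

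Take $\omega\in(0,1]$ and $0<\psi\le c_0\omega$, where $c_0<1/2$ is a small constant fixed in part (c). Choose a maximal set of unit vectors $\theta_1,\dots,\theta_N$ with pairwise angles at least $\omega$. Then $N\asymp\omega^{1-d}$. The caps $B_j$ with axes $\theta_j$ and angle $\psi$ are disjoint and have a common probability $\lambda\asymp\psi^{d+1}$. Put
$$h=(N\lambda)^{1/\alpha}/4,\qquad t=h\lambda.$$

Let $\tau_0=h$ on $\bigcup_jB_j$ and $\tau_0=1/4$ elsewhere. Obtain $\tau_j$ by changing the sign of $\tau_0$ on $B_j$. In instance $j\in\{0,\dots,N\}$, set $R(1)=1/2$ and let $R(-1)$ be Bernoulli with mean $1/2-\tau_j(X)$. The optimal rules are linear, and Assumption 3 holds because $P(\bigcup_jB_j)=(4h)^\alpha$.

The definitions give
$$h\asymp(Nt)^{1-\beta}.\tag{11}$$
When $\psi=c_0\omega$, they also give
$$N\lambda\asymp\omega^2,\qquad t\asymp\omega^{2/\kappa},\qquad h/N\asymp t^{1-\kappa}.\tag{12}$$

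**A testing criterion.** Let $T$ count the patients in $\bigcup_jB_j$ who receive treatment $-1$. We claim that
$$h^2\,\mathbb E_0T/N\le1/44\quad\Longrightarrow\quad\text{both worst-case regrets are at least }t/4.\tag{13}$$

For $h\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2\mp h$ is at most $22h^2$. By the chain rule, the divergence of the whole trial under instance $0$ from that under instance $j$, averaged over $j\geq1$, is at most $22h^2\mathbb E_0T/N\le1/2$. By Pinsker's inequality, some instance $j$ is within total variation distance $1/2$ of instance $0$.

The regrets of any rule, possibly randomized, under these two instances sum to at least $h\lambda=t$. The two test regrets therefore sum to at least $t/2$. The same argument applies to each patient's assignment rule given the history, and hence to the training regrets. This proves (13).

**(a) The budget bound for all designs.** Take $\psi=c_0\omega$. Under instance $0$, each patient counted by $T$ costs $h$, so $h\,\mathbb E_0T\le nb$. By (12),
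$$h^2\mathbb E_0T/N\lesssim nb\,t^{1-\kappa}.$$
We can therefore choose $\omega$ so that (13) applies with $t\asymp\min\{1,(nb)^{-1/(1-\kappa)}\}$. The conclusion $b\ge t/4$ gives $b\gtrsim n^{-1/(2-\kappa)}$. In particular $nb\gtrsim1$, so the worst-case test regret is at least $c(nb)^{-1/(1-\kappa)}$.

**(b) The sample size bound for all designs.** Take $\omega=1$. Since $\mathbb E_0T\le nN\lambda$, relation (11) gives $h^2\mathbb E_0T/N\lesssim nt^{2-\beta}$. Choose $\psi$ so that $t=cn^{-1/(2-\beta)}$ and apply (13). Together with (a), this proves the bound $c\,\Phi_{\rm all}(n,b)$.

**(c) Blind designs.** For a linear rule $D$, let $k(D)$ count the caps $B_j$ on which $D=-1$ with positive probability. Let $\ell_0$ denote regret under instance $0$. We first show that
$$k(D)\lesssim1+N\,\ell_0(D)^{1-\gamma}.\tag{14}$$

Up to a null set, $\{D=-1\}\cap B$ is a cap with some axis $\theta$ and angle $\phi$. Suppose it meets $B_j$. In dimension at least two, a nonempty intersection of two open halfspaces is unbounded and convex, so the two caps also meet on the unit sphere. Thus $\theta_j$ is within angle $\phi+\psi$ of $\theta$. A packing bound gives
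$$k(D)\lesssim(1+\phi/\omega)^{d-1}.$$
This proves (14) when $\phi<\omega$.

When $\phi\ge\omega$, we have $k(D)\lambda\le Cc_0^{d+1}\phi^{d+1}$, with $C$ independent of $c_0$. Fix $c_0$ so small that this is at most half of $P(D=-1)$. On the rest of $\{D=-1\}$ the treatment effect is $1/4$, so $\ell_0(D)\gtrsim\phi^{d+1}$. Since $1-\gamma=(d-1)/(d+1)$, inequality (14) follows.

In a blind design, $D_i$ is independent of $X_i$ and $n^{-1}\sum_i\mathbb E_0\ell_0(D_i)\le b$. By (14) and Jensen's inequality,
$$\mathbb E_0T\le\lambda\sum_i\mathbb E_0k(D_i)\lesssim n\lambda\,(1+Nb^{1-\gamma}).$$
Recall $t_*=n^{-1/(2-\kappa)}$, and choose $\omega=\max\{b^{1/(d+1)},t_*^{\kappa/2}\}$. Then
$$N\asymp\min\{b^{\gamma-1},\,t_*^{-\kappa(d-1)/2}\}.$$
In particular $Nb^{1-\gamma}\lesssim1$, and (11) yields
$$h^2\mathbb E_0T/N\lesssim nht/N\asymp n\,t^{2-\beta}N^{-\beta}.$$
Criterion (13) thus applies whenever $t\le c(N^\beta/n)^{1/(2-\beta)}$. The identity $1/\kappa=1/\beta+(d-1)/2$ shows that
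$$(N^\beta/n)^{1/(2-\beta)}\asymp\Phi_{\rm blind}(n,b)\le t_*.$$

It remains to check that such a $t$ is available. As $\psi$ ranges over $(0,c_0\omega]$, $t$ increases continuously from $0$ to a value of order $\omega^{2/\kappa}\ge t_*$, by (12). We may therefore take $t$ to be a small constant multiple of $\Phi_{\rm blind}(n,b)$, and (13) completes the proof. ∎

## Appendix E. Proof of Proposition 7

Bárány and Larman (1988) proved that, in a fixed $d$-dimensional polytope of unit volume, the union of all caps of volume at most $\rho$ has volume $O(\rho\log^{d-1}(1/\rho))$ as $\rho\to0$. By affine invariance, the corresponding union in any simplex contained in $[-1,1]^d$ has volume $O(\rho\log^{d-1}(3+1/\rho))$ for all $\rho>0$.

The boundary of $D^*$ cuts the support into at most two polytopes. Triangulate them into $O(1)$ simplices. By Lemma 8(i) and the lower bound on the density, a linear rule with $\ell(D)\le r$ differs from $D^*$ on a subset of the support of volume $O(r^\beta)$. In each simplex this subset is a cap, up to a null set.

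For $r\ge1/n$, the bound in Lemma 8(ii) therefore improves to $O(r^\beta\log^{d-1}n)$. Since $q_i/e_i\le4\cdot\mathbb 1_{\mathrm{DIS}(\Pi_k)}$, inequality (9) holds for both versions with $v(r)=r^\beta\log^{d-1}n$. By Step 3 of Appendix C, the level of accuracy $r$ uses $O(r^{\beta-2}\log^dn)$ patients. Step 4, with $r_*=(n/\log^dn)^{-1/(2-\beta)}$, then bounds both regrets by $O(r_*)$. ∎
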